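# Existence of strategic equilibria in capacitated transit networks with loading priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transit model of Hamdouch, Marcotte and Nguyen, vehicles have rigid capacities, on-board passengers keep their places, and a strategy attaches one preference list to each node. We show that the existence theorem stated for this model is false: a five-node network has no equilibrium, even after small changes of its costs, line capacities and demands. We then prove that, under the same loading rule, an equilibrium exists once the list may depend on the arc of arrival. Here and throughout, users can always complete their trip on foot. The theorem covers networks with cycles, any number of priority classes with random tie-breaking, and continuous flow-dependent costs lying between two positive constants. It also bounds the number of strategies in use. For the original model we obtain a sharp threshold. If only one transit arc leaves each intermediate stop of a line, an equilibrium exists. If two are allowed, deciding existence is NP-hard.

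**Key words.** transit networks – equilibrium assignment – strategy – capacities – priorities – fixed points – NP-hardness

## 1. Introduction

A passenger who may be refused access to a vehicle needs a contingent plan, or *strategy*. Strategies entered transit assignment through the common lines problem of Chriqui and Robillard [3], and were developed for general networks by Nguyen and Pallottino [11] and by Spiess and Florian [15]. Marcotte and Nguyen [9] and Marcotte, Nguyen and Schoeb [10] adapted them to rigid capacities, by letting users rank the outgoing arcs at every node. Zimmermann, Frejinger and Marcotte [16] gave a Markovian version of that model for acyclic networks.

Hamdouch, Marcotte and Nguyen [6] added the priority of on-board passengers, which makes the cost mapping discontinuous. Their main result [6, Theorem 2] asserts that an equilibrium nevertheless exists. They work with acyclic networks and two priority classes, and refer to [10] for the loading of networks with cycles. Hamdouch and Lawphongpanich [5] state an existence result for a related schedule-based model, which we do not examine here.

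More recent existence theorems concern users who choose a fixed path in a time-expanded, hence acyclic, network. Harks, Jäger, Markl and Schiewe [7] prove existence for fixed departure times, and show that the question is NP-hard with departure time choice. Feng et al. [4] prove existence, under an availability assumption, for the priority model of Nguyen, Pallottino and Malucelli [12]. These models have no random failure to board. For the strategic model, the theorem of [6] is still quoted as the reference result, for instance in [7].

The purpose of this paper is to correct that theorem and to extend it well beyond its original setting. We assume throughout that users can always reach their destination on foot, and obtain the following results.

- The theorem of [6] fails on an open set of data (Theorem 1).
- If lists may depend on the arc of arrival, an exact equilibrium exists (Theorem 2). The network may have cycles, priorities may have any number of levels with random tie-breaking, and costs may be any continuous functions of the flows that lie between two positive constants. With constant costs, one strategy per origin-destination (O-D) pair plus one per full arc suffices.
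- In the model of [6], an equilibrium exists if only one transit arc leaves each intermediate stop of a line (Corollary 1). With two, deciding existence is NP-hard (Theorem 3), although approximate equilibria always exist (Proposition 1).

We describe the loading by one cutoff per arc, as Azevedo and Leshno [1] do for matching markets. The cutoffs are first treated as unknowns of a fixed point problem, in the spirit of the endogenous sharing rules of Simon and Zame [14]. The fixed point need not obey the prescribed loading rule. The key step is that its cutoffs can be lowered until it does, without changing any journey or creating a profitable deviation.

Section 2 presents the counterexample and Section 3 the general loading process. Existence is proved in Section 4 and hardness in Section 5.

## 2. Strategic equilibrium in priority networks

We first recall the model of [6], which we call the *basic model*. The network is acyclic and arc costs are constant. *Walking arcs* have infinite capacity. The remaining *transit arcs* are partitioned into *lines*, which are paths with a constant positive capacity. The users of an O-D pair are confined to the nodes from which their destination can be reached on foot, and their origin is such a node.

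A *list* at a node is a sequence of distinct outgoing transit arcs, possibly empty, followed by one walking arc, which provides the 'escape route' required in [6]. A *node strategy* specifies a list at every node other than the destination.

Nodes are loaded in topological order. A user who arrives on a line, and whose list starts with the next arc of that line, stays on board. Every other user draws a uniform position $\theta\in(0,1)$ in a queue. The queue is served in increasing order, and each user takes the first arc of the list that is not yet full.

Let $\tau_a$ be the position at which the transit arc $a$ becomes full, with $\tau_a=1$ if it never does. We call $\tau_a$ the *cutoff* of $a$. A queueing user finds $a$ open exactly when $\theta<\tau_a$. If the on-board passengers fill $a$, then $\tau_a=0$, as prescribed at the end of Section 3 of [6].

Let $X$ be the set of demand-feasible vectors $x=(x_s)$ of strategic flows. The cost $C^s(x)$ is the expected cost of one user who follows $s$ and faces the cutoffs generated by $x$. When $x_s=0$, this is the 'micro-loading' of [6, Section 5]. An equilibrium is a solution $x^*\in X$ of the variational inequality VI$(C,X)$:

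$$\langle C(x^*),x^*-x\rangle\le 0\qquad\forall x\in X. \tag{1}$$

Equivalently, every used strategy has minimum cost for its O-D pair.

Consider the network of Table 1, in which each arc is indexed by its tail. The arcs $a_1,a_2,a_3,a_4$ form one line, $b_2$ and $b_4$ are lines with a single arc, and the $w_j$ are walking arcs. The demand is 3 for the pair $(1,5)$ and 200 for the pair $(4,5)$. Parallel arcs can be avoided by appending a free walking arc to each of $b_2$, $b_4$ and $w_4$.

**Table 1.** A network without equilibrium

| arc | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $b_2$ | $b_4$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|---|---|---|---|---|---|
| ends | (1,2) | (2,3) | (3,4) | (4,5) | (2,3) | (4,5) | (1,5) | (2,4) | (3,5) | (4,5) |
| cost | 0 | 3 | 0 | 4 | 0 | 0 | 100 | 0 | 100 | 12 |
| capacity | 2 | 2 | 2 | 2 | 1 | 100 | ∞ | ∞ | ∞ | ∞ |

**Theorem 1.** *For the network of Table 1, VI$(C,X)$ has no solution. The same holds for all arc costs, line capacities and demands sufficiently close to the given ones.*

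*Proof.* Suppose that $x$ is an equilibrium. Write $\alpha=\tau_{a_4}$, $\beta=\tau_{b_4}$ and $\mu=\max\{\alpha,\beta\}$.

*(a) The queue at node 4.* At most 202 units queue at node 4, so $\beta\ge 100/202>0.49$. The list $(b_4,a_4,w_4)$ always obtains the cheapest open arc. At equilibrium, the users of the pair $(4,5)$ must therefore almost surely take the cheapest open arc. Those with a position below $\mu$ take $a_4$ or $b_4$, whence $200\mu\le102$ and $\mu\le0.51$. For a user who queues at node 4, it follows that

$$\text{every list costs at least }12(1-\mu)\ge5.88,\qquad (b_4,w_4)\text{ costs }12(1-\beta)<6.12. \tag{2}$$

In particular, the expected cost from node 4 is at least 4 for every user, on board or not.

*(b) Nodes 1 to 3.* We turn to the pair $(1,5)$. We have $\tau_{a_1}\ge2/3$, and walking from node 2 costs $12<100$. Hence every used strategy lists $a_1$ first and minimizes the expected cost from node 2 onwards. For the rest of the proof, costs are counted from node 2.

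Exactly 2 units reach node 2. If all of them took $a_2$, they would pay at least 7, whereas $w_2$ followed by $(b_4,w_4)$ costs less than 6.12. So the flow on $a_2$ is less than 2, and on-board passengers fill neither $a_2$ nor $a_3$. Since at most 2 units are present at node 2 or at node 3, neither arc can fill before its queue is exhausted. Thus $\tau_{a_2}=\tau_{a_3}=1$. Nobody takes $w_3$, because $a_3$ leads to a cost of at most 12.

*(c) The used strategies.* Consider the two strategies

| node | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $s_0$ | $(a_1,w_1)$ | $(b_2,a_2,w_2)$ | $(a_3,w_3)$ | $(a_4,b_4,w_4)$ |
| $s_1$ | $(a_1,w_1)$ | $(b_2,w_2)$ | $(a_3,w_3)$ | $(a_4,b_4,w_4)$ |

Since $\tau_{b_2}\ge1/2$, the cost of $s_0$ is $4+3(1-\tau_{b_2})\le5.5$. A strategy that lists $a_2$ first at node 2 costs at least 7. A strategy that lists $w_2$ first at node 2, or does not list $a_4$ first at node 4, costs at least 5.88 by (2).

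Consequently every used strategy lists $b_2$ first at node 2 and $a_4$ first at node 4, and $\tau_{b_2}=1/2$. A user who obtains $b_2$ pays 4. A user who is refused either takes $a_2$ and pays 7, or takes $w_2$ and queues at node 4. Let $y$ be the flow on $w_2$. Then $2-y$ units stay on board at node 4, and the room left on $a_4$ is $y$.

*(d) The case $y=0$.* Here $\alpha=0$, and all refused users pay 7. Under $s_1$, a refused user would pay $12(1-\beta)<6.12$, while a user who obtains $b_2$ would still pay 4. So $s_1$ is strictly cheaper than the used strategies, a contradiction.

*(e) The case $y>0$.* By (a), the users of the pair $(4,5)$ with a position below $\beta$ take $b_4$. If $\alpha\le\beta$, then $a_4$ would close with the load $2-y+\alpha y<2$, which is impossible. Hence $\alpha>\beta$. A user who arrives by $w_2$ and lists $a_4$ first then pays

$$4\alpha+12(1-\alpha)\ge12-8\cdot0.51>7.$$

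So $s_0$ is strictly cheaper than this user's strategy, again a contradiction.

The argument uses two exact relations: the flow reaching node 2 equals the capacity of the long line, and the room left on $a_4$ equals $y$. Both hold for nearby data. All other steps are strict comparisons between bounds that vary continuously with the data. This proves the second assertion. ∎

The example locates the error in [6]. That proof applies Ky Fan's inequality to $\Phi(x,x')=\langle C(x),x-x'\rangle$. To show that $\Phi$ is lower semicontinuous in $x$, it multiplies a componentwise inequality on $C$ by $x-x'$, whose components have both signs.

Indeed, let $x^\delta$ assign the fractions $1-\delta$ and $\delta$ of the pair $(1,5)$ to $s_0$ and $s_1$, and the pair $(4,5)$ to $(b_4,a_4,w_4)$. Then $\beta=1/2$, while $\alpha=0$ for $\delta=0$ and $\alpha=(100+\delta)/(200+\delta)$ for $\delta>0$. From node 2, strategy $s_0$ costs 5.5. Strategy $s_1$ costs 5 at $\delta=0$, and its cost tends to 6 as $\delta\downarrow0$. Therefore $\Phi(x^0,x^1)=1$, whereas $\Phi(x^\delta,x^1)\to-1$.

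The obstacle is that one list at node 4 has to serve both the user who arrives on board and the user who arrives on foot. We now remove this restriction.

## 3. The loading process

Let $G=(N,A)$ be any finite directed network, and let $T\subseteq A$ be its set of transit arcs, with capacities $u_a$. Cycles are allowed, and lines may be circular.

There are $K$ groups of users. Group $k$ has a demand $d_k>0$ and its own finite set of *states*, each located at a node. Its users start in a state $\sigma_k$ and stop on reaching a *terminal* state. A nonterminal state $\sigma$ has a set $A_\sigma$ of permitted outgoing arcs. Taking $a\in A_\sigma$ leads to a state $\sigma a$ at the head of $a$ and costs $c_{\sigma a}(v)$, where $v\in\mathbb R_+^A$ is the vector of arc flows.

A state may have a *reserved arc* $r(\sigma)\in A_\sigma\cap T$. In that case it is not a starting state, and it can be entered only through the arc that precedes $r(\sigma)$ on its line.

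A *strategy* of a group assigns a list of permitted arcs to each of its nonterminal states. The main case is that of *arrival states*. There, the groups are the O-D pairs, the state records the last arc travelled, and the permitted arcs are those of the basic model. The reserved arc is the continuation of the last arc, when it exists and is permitted. Node strategies are then the strategies that use the same list in all states located at the same node.

Fix cutoffs $\tau\in[0,1]^T$. A user whose list starts with the reserved arc takes it. Any other user draws a position $\theta_a\in(0,1)$ for each $a\in A_\sigma\cap T$ and takes the first open arc of the list. A transit arc is *open* if $\theta_a<\tau_a$, and walking arcs are always open. The joint law of the positions depends only on $\sigma$, each $\theta_a$ has a continuous distribution function, and successive draws are independent.

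The basic model has a *single queue*, meaning that all the $\theta_a$ of a draw coincide. To obtain $H$ priority classes, let class $h$ draw uniformly from $((h-1)/H,h/H)$. The class may depend on both the state and the outgoing arc. For example, first-come-first-served boarding in a time-expanded network is obtained by recording in the state the time of arrival at the stop.

We make two assumptions.

**(A1)** From every state, a terminal state can be reached by permitted walking arcs.

**(A2)** The functions $c_{\sigma a}$ are continuous, with values in an interval $[c_-,c_+]\subset(0,\infty)$.

In an acyclic network, continuity alone can replace (A2). Indeed, arc flows never exceed the total demand, so the costs may be taken bounded. Let $\varphi(\sigma)$ be the largest number of moves from $\sigma$ to a terminal state. Adding a large multiple of $\varphi(\sigma)-\varphi(\sigma a)$ to $c_{\sigma a}$ enforces (A2), and shifts the costs of all strategies of a group by the same constant.

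Given $\tau$, a strategy $s$ defines a Markov chain. Let $P^s(\tau)$ be its transition matrix on the nonterminal states. This matrix is continuous in $\tau$, because a draw has different outcomes under $\tau$ and $\tau'$ only if some $\theta_a$ lies between $\tau_a$ and $\tau'_a$. For a user who leaves the starting state, let $f^s_a(\tau)$ be the expected number of traversals of $a$, and let $C^s(\tau,v)$ be the expected total cost. Both may be infinite.

Let $x$ be a demand-feasible vector of strategic flows whose used strategies have finite $f^s(\tau)$, and put

$$v=\sum_{s:\,x_s>0}x_sf^s(\tau).$$

For $a\in T$, let $g_a(t)$ be the part of $v_a$ formed by users who stay on board or who board with $\theta_a<t$. The function $g_a$ is continuous and nondecreasing, and $g_a(\tau_a)=v_a$. We say that $\tau$ is a *loading* of $x$ if, for every $a\in T$,

- **(L1)** $v_a\le u_a$;
- **(L2)** $\tau_a=1$ whenever $v_a<u_a$;
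- **(L3)** $g_a(t)<u_a$ whenever $0\le t<\tau_a$.

Condition (L3) says that an arc closes as soon as it is full. It forces $\tau_a=0$ when on-board passengers fill the arc.

**Lemma 1.** *In an acyclic network with a single queue at each node, every $x$ has exactly one loading, obtained by serving the queues as in Section 2.*

*Proof.* Serving the queues yields (L1)–(L3). Note that on-board passengers always fit, since they arrive on an arc of the same capacity.

Suppose that $\tau\ne\tau'$ are two loadings, with associated functions $g$ and $g'$. Take the first node, in topological order, with an outgoing arc on which they differ. The flows entering this node, by state and strategy, are the same under both. Among its outgoing arcs with different cutoffs, choose $a$ with the least $\min\{\tau_a,\tau'_a\}$, say $\tau_a<\tau'_a$. At positions below $\tau_a$, the same arcs are open under both loadings. Hence $g'_a(\tau_a)=g_a(\tau_a)=u_a$, by (L1) and (L2) for $\tau$. This contradicts (L3) for $\tau'$. ∎

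An **equilibrium** is a pair $(x,\tau)$ such that $\tau$ is a loading of $x$ and every used strategy minimizes $C^s(\tau,v)$ within its group. We include $\tau$ because uniqueness of the loading is not claimed in general. By Lemma 1, this definition reduces to (1) in the basic model when only node strategies are admitted.

## 4. Existence of an equilibrium

We first study best responses to fixed cutoffs. We then prove the main theorem, and finally return to node strategies.

### 4.1. Optimal strategies

Fix $\tau$ and $v$. Call a strategy *optimal* if it minimizes the expected cost from every state of its group. Given a vector $w\ge0$ indexed by the states and vanishing on terminal states, define the *labels* $\ell_a=c_{\sigma a}(v)+w_{\sigma a}$ for $a\in A_\sigma$. Let $(B_\tau w)_\sigma$ be the minimum, over all lists at $\sigma$, of the expected label of the arc taken, with value zero at terminal states. We claim that

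$$(B_\tau w)_\sigma=\min\Big\{\ell_{r(\sigma)},\ \mathbb E\big[\min\{\ell_a: a\in A_\sigma\text{ open}\}\big]\Big\}, \tag{3}$$

where the first term is omitted if there is no reserved arc.

Indeed, a list that starts with $r(\sigma)$ yields the first term, and any other list yields at least the second. Now sort $A_\sigma$ by increasing label and stop at the first walking arc. This *sorted list* yields the second term, unless it starts with $r(\sigma)$. In that case it yields the smallest label of all. This proves (3).

Part (i) of the next lemma is the usual value iteration argument for stochastic shortest paths (see [2]).

**Lemma 2.** *Assume (A1) and (A2).*

*(i) Every group has an optimal strategy. The vector $\omega=\omega(\tau,v)$ of optimal costs satisfies $\omega=B_\tau\omega$, and any strategy whose lists attain the minima in $B_\tau\omega$ is optimal. No randomized or history-dependent choice of lists does better.*

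*(ii) If $\tau'\le\tau$, then $\omega(\tau',v)\ge\omega(\tau,v)$.*

*Proof.* The operator $B_\tau$ is monotone and continuous. By induction on $m$, the vector $B_\tau^m0$ is a lower bound on the expected cost of the first $m$ moves, however the lists are chosen. These vectors increase with $m$, and by (A1) they are bounded by the cost of walking. Their limit $\omega$ satisfies $\omega=B_\tau\omega$ and is a lower bound on the total expected cost.

Let $s$ attain the minima in $B_\tau\omega$, and let $c^s$ be its vector of expected one-move costs. Then $\omega=c^s+P^s\omega$, so $\omega\ge\sum_{i<m}(P^s)^ic^s$ for every $m$. Thus $s$ costs at most $\omega$, which proves (i).

If $\tau'\le\tau$, then (3) gives $B_{\tau'}w\ge B_\tau w$ for all $w$. Hence $B_{\tau'}^m0\ge B_\tau^m0$ for all $m$, which proves (ii). ∎

Part (ii) is false when only node strategies are admitted. In the example of Section 2, with the other cutoffs as at $x^0$, lowering $\tau_{a_4}$ from $1/2$ to $0$ reduces the least cost from node 2 from 5.5 to 5.

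### 4.2. General model

Call a family $S$ of strategies *sufficient* if it contains an optimal strategy of each group for every $(\tau,v)$. By Lemma 2, the family of all strategies is sufficient.

We use Kakutani's theorem [8]: a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with nonempty convex values and a closed graph, has a fixed point.

**Theorem 2.** *Under (A1) and (A2), there exists an equilibrium in which at most $K+|A|$ strategies are used. If the costs do not depend on $v$, this bound can be replaced by $K+|\{a\in T: v_a=u_a\}|$. In both cases the used strategies can be taken from any prescribed sufficient family $S$.*

*Proof.* **Step 1: a fixed point.** Let $n$ be the number of states. By (A1), optimal costs are at most $nc_+$. An optimal strategy therefore makes at most $\Lambda=nc_+/c_-$ moves in expectation, from any state. Let $V=[0,\Lambda\sum_kd_k]^A$.

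For $(\tau,v)\in[0,1]^T\times V$, let $Y(\tau,v)$ be the set of vectors $\sum_sx_sf^s(\tau)$, where $x$ is demand-feasible and uses only strategies of $S$ that are optimal at $(\tau,v)$. This is a nonempty convex subset of $V$.

We check that $Y$ has a closed graph. Let $(\tau^i,v^i)\to(\tau,v)$, and let $y^i=\sum_sx^i_sf^s(\tau^i)\in Y(\tau^i,v^i)$ converge to $y$. There are finitely many strategies, so we may pass to a subsequence along which the $x^i$ have a common support and converge to some $x$.

Let $s$ belong to this support. The partial sums of $\sum_mP^s(\tau^i)^m$ have row sums at most $\Lambda$. By continuity, so do those of $\sum_mP^s(\tau)^m$. Hence $P^s(\tau)$ has spectral radius less than one. This remains true near $\tau$, where the series equals the continuous function $(I-P^s)^{-1}$. Thus $f^s$, and the costs of $s$ from all states, are continuous at $(\tau,v)$.

The same continuity holds for a strategy $s'$ of the same group that is optimal at $(\tau,v)$, since it too makes at most $\Lambda$ moves in expectation. At each $(\tau^i,v^i)$, the costs of $s$ are at most those of $s'$. Passing to the limit shows that $s$ is optimal at $(\tau,v)$. Therefore $y=\sum_sx_sf^s(\tau)\in Y(\tau,v)$.

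Let $\Pi$ be the projection onto $[0,1]$. Kakutani's theorem applies to

$$(\tau,v)\ \mapsto\ \big\{\big(\Pi(\tau_a+u_a-v_a)\big)_{a\in T}\big\}\times Y(\tau,v).$$

It yields $\tau$, $v$ and a demand-feasible $x$ that uses only optimal strategies of $S$, with $v=\sum_sx_sf^s(\tau)$ and

$$v_a<u_a\ \Rightarrow\ \tau_a=1,\qquad v_a>u_a\ \Rightarrow\ \tau_a=0. \tag{4}$$

In particular (L2) holds.

**Step 2: capacities.** Let $O=\{a\in T:v_a>u_a\}$. If $a\in O$, then $\tau_a=0$, so every user of $a$ has stayed on board from the preceding arc $e$ of its line. Then $v_e\ge v_a>u_a=u_e$, and $e\in O$.

Every traversal of an arc of $O$ is thus immediately preceded by another one, so no journey can contain a first such traversal. The arcs of $O$ therefore carry no flow. This forces $O=\emptyset$ and proves (L1).

**Step 3: few strategies.** Keep $\tau$ fixed. Consider the polytope of demand-feasible vectors $x'$ that are supported within the support of $x$ and satisfy $\sum_sx'_sf^s(\tau)=v$. Apart from nonnegativity, it is defined by $K+|A|$ equations. A vertex has at most that many positive components.

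If the costs are constant, require instead that $\sum_sx'_sf^s_a(\tau)\le u_a$ for all $a\in T$, with equality when $\tau_a<1$. The number of positive components of a vertex is then at most $K$ plus the number of its full arcs.

In either case, replace $x$ by a vertex and $v$ by its flow vector. Conditions (L1) and (L2) still hold, and the used strategies remain optimal.

**Step 4: lowering the cutoffs.** It remains to obtain (L3). Define

$$\tau'_a=\begin{cases}\min\{t\in[0,\tau_a]:g_a(t)=u_a\}&\text{if }v_a=u_a,\\ 1&\text{if }v_a<u_a.\end{cases}$$

Then $\tau'\le\tau$, and $g_a(\tau'_a)=g_a(\tau_a)$ for every $a\in T$. So the flow that boards $a$ with $\tau'_a\le\theta_a<\tau_a$ is zero. Almost surely, a user of a used strategy never makes such a move.

Run this user's journey under $\tau$ and under $\tau'$ with the same draws, and suppose that the two journeys agree up to some state. If the user stays on board there, this happens in both. Otherwise, the arc taken under $\tau$ is almost surely open under $\tau'$. The arcs listed before it were closed under $\tau$, and so are closed under $\tau'$. By induction, the two journeys coincide almost surely.

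Passing from $\tau$ to $\tau'$ therefore changes neither $v$, nor the functions $g_a$, nor the costs of the used strategies. By its definition, $\tau'$ satisfies (L1)–(L3). Finally, if $s$ is used by group $k$, Lemma 2(ii) gives

$$C^s(\tau',v)=C^s(\tau,v)=\omega_{\sigma_k}(\tau,v)\le\omega_{\sigma_k}(\tau',v).$$

No strategy of the group is cheaper than $s$ under $\tau'$, so $(x,\tau')$ is an equilibrium. ∎

By Lemma 2(i), users at this equilibrium cannot gain from randomized or history-dependent lists either.

As an illustration, take the network of Table 1 with arrival states. Let the pair $(1,5)$ follow $s_1$ at nodes 1 to 3. At node 4, let users who arrive by $a_3$ stay on board, and let all others list $(b_4,a_4,w_4)$. Then $\beta=100/201$ and $\alpha=101/201$. Queueing at node 4 costs $1204/201$, which lies between 4 and 7, so this is an equilibrium by (3).

### 4.3. Node strategies

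An *intermediate stop* is a node that some line both enters and leaves.

**Corollary 1.** *Consider arrival states, with costs that do not depend on the arc of arrival, and assume (A1) and (A2). If only one transit arc leaves each intermediate stop, there is an equilibrium that uses only node strategies. In particular, in the basic model, VI$(C,X)$ has a solution under this condition on the stops.*

*Proof.* By Theorem 2, it is enough to show that node strategies form a sufficient family. Fix $(\tau,v)$ and compute the labels from $\omega(\tau,v)$. For a given O-D pair they are the same in all states at a given node, so one sorted list can be used in all these states.

In a state without a reserved arc, this list attains (3). In a state with a reserved arc, that arc is the only outgoing transit arc. The sorted list then starts with the reserved arc or with a walking arc, and so obtains the smallest label with certainty. By Lemma 2(i), the resulting node strategy is optimal.

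The last assertion follows from Lemma 1 and the cost shift of Section 3, in which $\varphi$ depends only on the O-D pair and the node. ∎

If every line is a single arc between distinct nodes, there are no intermediate stops. Corollary 1 thus also covers the no-priority model on networks with cycles.

Without a condition on the stops, the following part of the theorem of [6] survives. Its proof forces a little flow onto every strategy, as in Selten's perturbed games [13].

**Proposition 1.** *In the basic model, for every $\epsilon\in(0,1)$ there is an $x\in X$ that assigns at least a fraction $1-\epsilon$ of each demand to node strategies of minimum cost $C^s(x)$.*

*Proof.* Fix $\bar x\in X$ with all components positive. Since the network is acyclic, the flows $f^s$ and the costs of all strategies are continuous in $\tau$. Let $R(\tau)\subseteq X$ consist of the vectors that use only cheapest node strategies under $\tau$. Apply Kakutani's theorem to

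$$(\tau,x)\ \mapsto\ \Big\{\Big(\Pi\big(\tau_a+u_a-\textstyle\sum_sx_sf_a^s(\tau)\big)\Big)_{a\in T}\Big\}\times\big((1-\epsilon)R(\tau)+\epsilon\bar x\big).$$

A fixed point satisfies (4), hence (L2), and also (L1) by Step 2 above. By Lemma 1, it remains to verify (L3) for an arc $a$ with $v_a=u_a$.

We first show that $g_a(0)<u_a$. This is clear if nobody stays on board. Otherwise some strategy uses the preceding arc $e$ with positive probability. Replace its list at the head of $e$ by a single walking arc. The new strategy uses $e$ with the same probability, carries positive flow, and does not stay on board. Hence $g_a(0)<v_e\le u_a$.

Now $g_a(t)=g_a(0)+\int_0^tm(\theta)\,d\theta$, where $m(\theta)$ is the mass of queueing users whose first open arc at position $\theta$ would be $a$. The function $m$ is nondecreasing on $(0,\tau_a)$, because closed arcs stay closed. It is not identically zero there, since $g_a(0)<g_a(\tau_a)$. So it is positive just below $\tau_a$, and $g_a(t)<u_a$ for all $t<\tau_a$. ∎

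Since costs are bounded, the gap $\max_{x'\in X}\langle C(x),x-x'\rangle$ always has infimum zero on $X$. A small computed gap is therefore no evidence that an equilibrium exists.

## 5. Deciding whether an equilibrium exists

We now show that, unless P = NP, the condition of Corollary 1 cannot be replaced by a necessary and sufficient condition that is testable in polynomial time.

**Theorem 3.** *In the basic model, deciding whether VI$(C,X)$ has a solution is NP-hard. This holds even if at most two transit arcs leave each node and only one line has more than one arc.*

*Proof.* We reduce from satisfiability. Given a formula with $m\ge2$ clauses, we extend the instance of Table 1 as follows. Each new transit arc is a line of its own and has cost 0.

- Add a node $p$, a transit arc $(p,5)$ of capacity $200(m-1)$, and a walking arc $(p,4)$ of cost 1.
- For each clause $i$, add a node $q_i$, a transit arc $(q_i,p)$ of capacity 200, and a walking arc $(q_i,5)$ of cost 100.
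- For each occurrence of a literal in clause $i$, add nodes $j$ and $j'$ and a transit arc $(j,j')$ of capacity 1200. Add walking arcs $(j',5)$ of cost 0 and $(j,q_i)$ of cost 1. The pair $(j,5)$ has demand 800. We call its users *local*.
- For each variable, add an O-D pair on two new nodes, with demand 800. Join its origin to its destination by two *chains*, one for each literal.

The chain of a literal visits its occurrences in turn. It begins with a walking arc from the origin to the first node $j$, or to the destination if the literal does not occur. From both $j$ and $j'$, walking arcs of cost 200 lead to the node $j$ of the next occurrence, or to the destination after the last one. The two initial arcs receive nonnegative costs that make the two chains equally long.

The network is acyclic, has polynomial size, and meets the stated restrictions. The users of a variable cannot leave its chains, and all their routes have the same cost. They are therefore indifferent among all strategies.

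Local users never have a reserved arc. By backward induction, their best responses are the strategies that almost surely take an open arc of least label at each node visited. Whatever the cutoffs, their optimal cost is 0 at $j'$, at most 13 at $p$, and at most 100 at $q_i$. So they never use a walking arc of a chain. At each of $j$, $q_i$ and $p$, they take the transit arc whenever it is open.

*Suppose that the formula is unsatisfiable and that an equilibrium exists.* Call a literal *selected* if its chain carries more than 400 units. At most one literal of each variable is selected, so some clause $i$ has no selected literal. At each occurrence in this clause, at most 1200 units reach $j$, and nobody is refused. Thus no flow reaches $q_i$.

At most $200(m-1)$ units then reach $p$, and all of them take $(p,5)$. No new user enters an arc of Table 1, and the two original pairs cannot reach the new nodes. Their flows form an equilibrium of the original instance, which contradicts Theorem 1.

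*Suppose that the formula is satisfiable.* Send the users of each variable along the chain of its true literal, with the transit arcs listed first. Let local users behave as described above. At an occurrence of a true literal, 1600 units compete for 1200 places, so 200 units of local users walk to the clause node. Every $q_i$ therefore sends exactly 200 units to $p$, and 200 units walk from $p$ to node 4.

Let these users and the pair $(4,5)$ list $(b_4,w_4)$ at node 4, and let the pair $(1,5)$ follow $s_0$. Then

$$\tau_{b_2}=\tfrac12,\qquad\tau_{a_2}=\tau_{a_3}=1,\qquad\tau_{a_4}=0,\qquad\tau_{b_4}=\tfrac14.$$

The least cost of queueing at node 4 is 9, and $(b_4,w_4)$ attains it. From node 2, any strategy costs at least 4 in expectation if it obtains $b_2$, and at least 7 otherwise. It obtains $b_2$ with probability at most $1/2$, so it costs at least 5.5, which is the cost of $s_0$. Listing $a_1$ first at node 1 is also best, since $5.5<100$. All users thus play best responses, and we have an equilibrium. ∎

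## 6. Conclusion

When destinations can always be reached on foot, the discontinuity created by on-board priority does not in itself prevent equilibrium. Existence fails in [6] because a single list per node allows a user to benefit from the closing of an arc. Lists that depend on the arc of arrival exclude this effect. Under (A1) and (A2), they yield exact equilibria with cycles, several priority classes and flow-dependent costs.

The existence proof is not constructive. It does reduce the search, for constant costs, to one cutoff per transit arc, together with a linear feasibility problem over the optimal strategies. Turning this reduction into an efficient method for networks with few full arcs is left open.
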